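# A Short Proof of the Proportionality Condition for Error Exponent Maximization in Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social learning, networked agents pool their beliefs to identify an unknown hypothesis. The chance of a wrong decision decays at an exponential rate that depends on the Perron vector of the combination policy. Hu, Kayaalp, and Sayed bounded this error exponent and found that a policy can meet the upper bound only if its Perron entries obey a proportionality condition. We give a short, self-contained proof of these results. The condition follows from comparing two agents at a single point, without derivatives or convex duality. The formula for the exponent, previously drawn from the Gärtner-Ellis theorem, follows from the inequalities of Markov and Hölder. The argument also gives an explicit lower bound on the loss of any policy that violates the condition.**

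***Index Terms*—social learning, error exponent, Perron vector, Chernoff information, Hölder's inequality.**

## I. Introduction

Social learning (SL) describes how agents on a graph can decide among finitely many hypotheses when each agent sees only part of the evidence. In every round, an agent revises its belief with a private observation and then pools the result with the beliefs of its neighbors, either arithmetically [1] or geometrically [2], [3]. Under mild conditions, all beliefs concentrate on the truth.

The quality of the resulting decisions is measured by the *probability of error*. For geometric pooling, large deviations of the beliefs were studied in [2]. The *error exponent* was expressed in [4] through the *Perron vector* of the combination policy, by means of the Gärtner-Ellis theorem [5]. Finer comparisons with centralized detection appear in [6], [7]. Hu, Kayaalp, and Sayed [8] asked which Perron vector maximizes the exponent. They bounded the network exponent in terms of the exponents of the isolated agents. Their main theorem says that the upper bound can be met only if the centralities of the informative agents are proportional to the minimizers of their logarithmic moment generating functions (LMGFs).

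The proofs are not written out in [8], and we know of no written version for this learning rule. The route indicated there has two stages. It imports the large deviations principle from [4], and then studies the network LMGF and its rate function along the lines of [9], which treats adaptive SL. How much of this machinery does the result need?

We show that both stages can be replaced by elementary arguments. The optimization uses only that each informative agent's LMGF falls to a single minimum and then rises. If two of the rescaled LMGFs turn at different points, any point between the two certifies a loss. This requires no rate function, no first-order condition, and no minimizer of the network LMGF. The link to the probability of error comes from one inequality between three values of a moment generating function, with no change of measure and no probabilistic limit theorem. Beyond basic analysis, we quote only the Perron-Frobenius theorem, which is already needed to pose the problem.

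The statements of Lemma 2 and of Theorems 1 and 2 below are due to [4] and [8], respectively. The idea of comparing the network with the isolated agents term by term comes from [9]. Lemma 1 is a classical property of Chernoff information [10]. Using Hölder's inequality to bound a tail probability from below is also a known device; see Janson and Warnke [11, Sec. 2.2]. Cerf and Petit [12] give a different short route to tail exponents, for identically distributed summands, whereas the summands here carry time-varying weights. Our contribution is the short, complete proof built from these ingredients and the two-agent comparison.

*Notation:* Random quantities are set in boldface. Probabilities $\mathbb P$ and expectations $\mathbb E$ are computed under the true hypothesis. Most symbols follow [8].

## II. Problem Formulation

### A. Observation Models

Let $\mathcal K=\{1,\dots,K\}$ be the agents and $\Theta=\{\theta_1,\dots,\theta_M\}$ the hypotheses, with $\theta_1$ the true one. Agent $k$ has probability densities $L_k(\cdot|\theta)$, $\theta\in\Theta$, with respect to some reference measure. They are all positive on a common support $\mathcal X_k$. At time $i\ge1$, the agent observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta_1)$, independently across agents and time. The agents that are *informative* about $\theta\ne\theta_1$ form the set

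$$\mathcal K_I(\theta)\triangleq\big\{k: D_{\mathsf{KL}}\big(L_k(\cdot|\theta_1)\,\|\,L_k(\cdot|\theta)\big)>0\big\}.\tag{1}$$

These are the agents for which the two densities differ on a set of positive measure.

**Assumption 1.** *The set $\mathcal K_I(\theta)$ is nonempty for every $\theta\neq\theta_1$.* □

### B. Social Learning Rule

Starting from given, nonrandom beliefs $\mu_{k,0}$, the agents compute

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}},\tag{2}$$

where both vectors are normalized over $\Theta$. The *combination policy* $A=[a_{\ell k}]$ is a nonnegative matrix whose columns sum to one.

**Assumption 2.** *The graph of the positive entries of $A$ is strongly connected and contains a self-loop.* □

**Assumption 3.** *All initial beliefs $\mu_{k,0}(\theta)$ are positive.* □

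Assumption 2 makes $A$ primitive. The Perron-Frobenius theorem [13, Ch. 8] then provides a unique vector $\pi$ with $A\pi=\pi$ and

$$\sum_{k=1}^K\pi_k=1,\qquad \pi_k>0\quad\forall k\in\mathcal K,\tag{3}$$

and it gives $[A^m]_{\ell k}\to\pi_\ell$ as $m\to\infty$, for all $\ell$ and $k$.

### C. Decision Making Rule

Each agent picks the hypothesis it believes most, and ties count as errors. The probability of error of agent $k$ at time $i$ is therefore

$$p_{k,i}\triangleq\mathbb P\big(\exists\,\theta\ne\theta_1:\ \boldsymbol\mu_{k,i}(\theta)\ge\boldsymbol\mu_{k,i}(\theta_1)\big).\tag{4}$$

## III. Main Results

For $\theta\ne\theta_1$, write the log-likelihood and log-belief ratios as

$$\boldsymbol x_{k,i}(\theta)\triangleq\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_1)}{L_k(\boldsymbol\xi_{k,i}|\theta)},\qquad \boldsymbol\lambda_{k,i}(\theta)\triangleq\log\frac{\boldsymbol\mu_{k,i}(\theta_1)}{\boldsymbol\mu_{k,i}(\theta)}.\tag{5}$$

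The local and network LMGFs are

$$\Lambda_{k,\theta}(t)\triangleq\log\mathbb E\,e^{t\boldsymbol x_{k,i}(\theta)},\qquad \Lambda_{\mathsf{ave},\theta}(\pi,t)\triangleq\sum_{k=1}^K\Lambda_{k,\theta}(\pi_kt).\tag{6}$$

As in [8], the individual and network exponents are defined by

$$\Phi_k(\theta)\triangleq-\inf_{t\in\mathbb R}\Lambda_{k,\theta}(t),\tag{7}$$

$$\Phi(\pi,\theta)\triangleq-\inf_{t\in\mathbb R}\Lambda_{\mathsf{ave},\theta}(\pi,t),\qquad \Phi(\pi)\triangleq\min_{\theta\ne\theta_1}\Phi(\pi,\theta).\tag{8}$$

The last assumption of [8] is Cramér's condition.

**Assumption 4.** *Every $\Lambda_{k,\theta}$ is finite on $\mathbb R$.* □

We need it only in Lemma 2. Elsewhere, the LMGFs may take the value $+\infty$.

An agent outside $\mathcal K_I(\theta)$ has $\Lambda_{k,\theta}\equiv0$ and $\Phi_k(\theta)=0$. The LMGFs of the other agents have the following shape.

**Lemma 1.** *For $k\in\mathcal K_I(\theta)$, the function $\Lambda_{k,\theta}$ has a unique minimizer $t_k(\theta)$, which lies in $(-1,0)$. The function is nonincreasing to the left of $t_k(\theta)$ and nondecreasing to its right.*

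*Proof.* Put $\boldsymbol x=\boldsymbol x_{k,1}(\theta)$. It suffices to treat $f(t)=\mathbb E\,e^{t\boldsymbol x}$. This function is convex, and it is strictly convex where finite because $\mathbb P(\boldsymbol x\ne0)>0$. The common support gives

$$f(-1)=\int_{\mathcal X_k}L_k(\cdot|\theta)=1=f(0).$$

On $[-1,0]$ we have $e^{t\boldsymbol x}\le1+e^{-\boldsymbol x}$, so $f$ is finite and continuous there. Its minimum over $[-1,0]$ is thus attained at an interior point. By convexity, that point is a global minimizer and $f$ is monotone on each side of it. Strict convexity gives uniqueness. □

For fixed $\pi$ and $\theta$, the term $\Lambda_{k,\theta}(\pi_kt)$ of an informative agent therefore falls until $t$ reaches the *turning point*

$$r_k\triangleq\frac{t_k(\theta)}{\pi_k}<0\tag{9}$$

and rises afterwards. It takes its least value, $-\Phi_k(\theta)$, only at $r_k$.

The next lemma shows that $\Phi(\pi)$ is the decay rate of (4). It gives the two theorems their statistical meaning, although their proofs do not depend on it.

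**Lemma 2.** *Under Assumptions 1–4, every agent $k$ satisfies*

$$\lim_{i\to\infty}\frac1i\log p_{k,i}=-\Phi(\pi).\tag{10}$$

*Proof.* Fix $k$ and $\theta\ne\theta_1$, drop $\theta$ from the notation, and set

$$q_i=\mathbb P(\boldsymbol\lambda_{k,i}\le0),\qquad F_i(t)=\mathbb E\,e^{t\boldsymbol\lambda_{k,i}},\qquad \Lambda(t)=\Lambda_{\mathsf{ave},\theta}(\pi,t).$$

As $\theta$ varies, $p_{k,i}$ lies between the largest of the probabilities $q_i$ and $M-1$ times that value. It is thus enough to prove $\frac1i\log q_i\to\inf\Lambda$.

Rule (2) reads $\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}(\boldsymbol\lambda_{\ell,i-1}+\boldsymbol x_{\ell,i})$. Iterating it and using independence gives

$$\frac1i\log F_i(t)=\frac ti\sum_{\ell=1}^K[A^i]_{\ell k}\lambda_{\ell,0}+\frac1i\sum_{m=1}^i\sum_{\ell=1}^K\Lambda_{\ell}\big([A^m]_{\ell k}\,t\big)\ \longrightarrow\ \Lambda(t).\tag{11}$$

The limit holds because $[A^m]_{\ell k}\to\pi_\ell$ and each $\Lambda_\ell$ is continuous. Indeed, $\Lambda_\ell$ is differentiable, by Assumption 4 and dominated convergence.

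By Lemma 1, moving $t$ from outside $[\min_\ell r_\ell,\max_\ell r_\ell]$ to the nearer endpoint strictly lowers $\Lambda(t)$. Hence $\Lambda$ has a smallest global minimizer $\tau$, with $\tau<0$ and $\Lambda'(\tau)=0$. Markov's inequality gives $q_i\le F_i(\tau)$, so $\limsup\frac1i\log q_i\le\Lambda(\tau)$.

For the reverse bound, take $s<t<\tau$. On the event $\{\boldsymbol\lambda_{k,i}>0\}$, use $e^{t\boldsymbol\lambda_{k,i}}\le e^{\tau\boldsymbol\lambda_{k,i}}$. On its complement, use Hölder's inequality with exponent $s/t>1$. Together they give

$$F_i(t)\le F_i(\tau)+F_i(s)^{t/s}\,q_i^{\,1-t/s}.\tag{12}$$

Since $\Lambda(t)>\Lambda(\tau)$, (11) implies $F_i(\tau)\le F_i(t)/2$ for large $i$. Then $q_i^{\,1-t/s}\ge\frac12F_i(t)F_i(s)^{-t/s}$, and (11) yields

$$\liminf_{i\to\infty}\frac1i\log q_i\ \ge\ \frac{\Lambda(t)-(t/s)\Lambda(s)}{1-t/s}\ =\ \Lambda(t)-t\,\frac{\Lambda(s)-\Lambda(t)}{s-t}.\tag{13}$$

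Let $t\uparrow\tau$ and then $s\uparrow\tau$. The right-hand side tends to $\Lambda(\tau)-\tau\Lambda'(\tau)=\Lambda(\tau)$. □

We now turn to the design problem

$$\max_\pi\ \Phi(\pi)\quad\text{subject to (3)}.\tag{14}$$

Its benchmark value and the corresponding hardest hypotheses are

$$\bar\Phi\triangleq\min_{\theta\ne\theta_1}\sum_{k=1}^K\Phi_k(\theta),\qquad \Theta^*\triangleq\arg\min_{\theta\ne\theta_1}\sum_{k=1}^K\Phi_k(\theta).\tag{15}$$

**Theorem 1** (stated in [8, Thm. 1])**.** *Under Assumption 1, every $\pi$ obeying (3) satisfies*

$$0<\min_{\theta\ne\theta_1}\ \min_{k\in\mathcal K_I(\theta)}\Phi_k(\theta)\ \le\ \Phi(\pi)\ \le\ \bar\Phi.\tag{16}$$

*Proof.* Fix $\theta\neq\theta_1$. The $k$th term of the sum in (6) is at least $-\Phi_k(\theta)$, so $\Phi(\pi,\theta)\le\sum_k\Phi_k(\theta)$.

Next, let $j\in\mathcal K_I(\theta)$ have the largest turning point. Every term of the sum is nondecreasing on $[r_j,0]$ and vanishes at $0$. At $t=r_j$, all terms are therefore nonpositive, and the $j$th equals $-\Phi_j(\theta)$. Hence $\Phi(\pi,\theta)\ge\Phi_j(\theta)$.

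Finally, $\Phi_k(\theta)>0$ for every informative $k$, since $0$ does not minimize $\Lambda_{k,\theta}$. Taking the minimum over $\theta$ gives (16). □

**Theorem 2** (stated in [8, Thm. 2])**.** *Under Assumption 1, suppose that the optimal value of (14) equals $\bar\Phi$. Then every maximizer $\pi^\star$ and every $\theta^*\in\Theta^*$ satisfy*

$$\frac{\pi_k^\star}{\pi_\ell^\star}=\frac{t_k(\theta^*)}{t_\ell(\theta^*)},\qquad\forall k,\ell\in\mathcal K_I(\theta^*).\tag{17}$$

*Proof.* Fix $\theta^*\in\Theta^*$. By (9), condition (17) says that all turning points coincide. Consider any feasible $\pi$ for which two of them differ, and choose $c$ with $r_k<c<r_\ell$. For $j\in\mathcal K$, define the excess

$$g_j(t)\triangleq\Lambda_{j,\theta^*}(\pi_jt)+\Phi_j(\theta^*)\ge0.\tag{18}$$

By Lemma 1, $g_k(t)\ge g_k(c)>0$ when $t\ge c$, and $g_\ell(t)\ge g_\ell(c)>0$ when $t\le c$. Consequently,

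$$\Phi(\pi)\le\Phi(\pi,\theta^*)=\bar\Phi-\inf_{t\in\mathbb R}\sum_{j=1}^Kg_j(t)\le\bar\Phi-\min\{g_k(c),g_\ell(c)\}<\bar\Phi.\tag{19}$$

Such a $\pi$ is not a maximizer. □

**Remark 1.** *Conversely, if the turning points for a hypothesis $\theta$ coincide, evaluating (6) at their common value gives $\Phi(\pi,\theta)=\sum_k\Phi_k(\theta)$. Thus $\Phi(\pi)=\bar\Phi$ holds exactly when $\pi$ satisfies (17) on $\Theta^*$ and $\Phi(\pi,\theta)\ge\bar\Phi$ for the remaining wrong hypotheses. The two special cases noted in [8] follow. If $\bar\Phi$ is attained and $\mathcal K_I(\theta^*)=\mathcal K$, the only maximizer is $\pi_k^\star=t_k(\theta^*)/\sum_\ell t_\ell(\theta^*)$. If $\mathcal K_I(\theta^*)$ contains a single agent, then $\theta^*$ places no restriction on $\pi$.*

## IV. Numerical Example

We illustrate (19) on the noisy Gaussian setting of [8]. The ten agents use unit-variance Gaussian likelihoods with means $m_k(\theta)$, where $m_k(\theta_1)=0$. Their actual observations are Gaussian with mean zero and variance $1+\varepsilon_k$. Table I lists the parameters.

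TABLE I: The Gaussian setting of [8]

| Agent $k$ | $m_k(\theta_2)$ | $m_k(\theta_3)$ | $\varepsilon_k$ |
|---|---|---|---|
| 1–3 | 0.1 | 0.1 | 10 |
| 4–7 | 0.2 | 0 | 0.1 |
| 8–10 | 0 | 0.3 | 0.01 |

Taking expectations under the actual law of the observations, an informative agent has

$$\Lambda_{k,\theta}(t)=\frac{m_k(\theta)^2}{2}\big(t+(1+\varepsilon_k)t^2\big),\qquad t_k(\theta)=-\frac1{2(1+\varepsilon_k)},\qquad\Phi_k(\theta)=\frac{m_k(\theta)^2}{8(1+\varepsilon_k)}.\tag{20}$$

These parabolas satisfy the conclusion of Lemma 1. That lemma was the only place where the observations had to follow $L_k(\cdot|\theta_1)$, so all results of Section III apply.

The individual exponents sum to $163/8800\approx0.0185$ for $\theta_2$ and to about $0.0338$ for $\theta_3$. Hence $\Theta^*=\{\theta_2\}$, and the excess of an informative agent is $g_k(t)=\Phi_k(\theta_2)(1-t/r_k)^2$.

A doubly-stochastic policy has $\pi_k=1/10$, which gives $r_4=-50/11$ and $r_1=-5/11$. At $c=-25/11$ we find $g_4(c)=1/880$ and $g_1(c)=1/550$. By (19), every such policy falls short of $\bar\Phi$ by at least $1/880$. In contrast, the choice $\pi_k\propto1/(1+\varepsilon_k)$ aligns the turning points for both wrong hypotheses, so it attains $\bar\Phi$ by Remark 1. This agrees with the simulations reported in [8].

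## V. Conclusions

We proved the error exponent bounds and the proportionality condition of [8] directly from the learning rule. The network LMGF is a sum of curves, one for each informative agent, and each curve has a single turning point. The turning point nearest the origin gives the lower bound, and the upper bound requires the turning points of each hardest hypothesis to coincide. Inequality (12) ties this picture to the probability of error without any general large deviations theorem.
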